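\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setenumerate{label=(\roman*),itemsep=1pt,topsep=2pt}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bphi}{\bar{\phi}}
\newcommand{\avg}[1]{\varnothing^{(#1)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

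\title{Pinning the Mean: On How Long Memoryless Agents\\ Can Keep an Average under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long $n$ agents can keep the average of their inputs when each agent stores one real value and nothing else. In every step two random agents hear each other's values, with additive Gaussian noise of variance $\sigma^2$, and apply a fixed update rule. Mallmann-Trenn, Maus and Pajak showed that plain averaging finds the initial average quickly and loses it after $\Theta(n^2)$ steps. We ask what the best rule can do. A rule has \emph{accuracy} $K$, \emph{relaxation time} $T$ and \emph{horizon} $H$ if the total squared distance to the initial average satisfies $\E[TSS(t)]\le 4e^{-t/T}TSS(0)+nK^2$ for all $t\le H$ and all inputs of root-mean-square spread at most $B$, where $B\ge 50K$.

We prove that every rule has horizon $O(T)\cdot\exp(O(TK^2/\sigma^2))$. We construct rules with horizon $\exp(\Omega(TK^2/\sigma^2))$ when $B=O(K)$ or $K^2\ge C\sigma^2\ln\ln(B/K)$. They need $T\ge Cn\max\{1,\sigma^2/K^2\}$, which is necessary for convergence up to the constant $C$. At the speed and accuracy of plain averaging, up to constants, the best horizon is therefore $e^{\Theta(n)}$ for inputs of spread $O(\sigma)$. For inputs of polynomial spread we place it between $e^{\Omega(n/\log n)}$ and $e^{O(n)}$. In contrast, at this speed and accuracy no rule that commutes with shifts and reflections has a horizon beyond $O(n^2)$.
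\end{abstract}

\section{Introduction}

Consider $n$ agents, each holding a real number, that want to agree on the average of these numbers and then keep it. In each step two random agents meet. Each hears the other's value plus independent noise $N\sim\mathcal N(0,\sigma^2)$, and computes a new value from its old one and from what it heard. The agents have no counter, no clock and no copy of their input.

Mallmann-Trenn, Maus and Pajak~\cite{MMP} analyzed the rule that moves to the midpoint. Write $X_i^{(t)}$ for the value of agent $i$ at time $t$ and $\avg{t}$ for the running average. Their two quality measures are
\[
\bphi(t)=\sum_i\big(X_i^{(t)}-\avg{t}\big)^2\qquad\text{and}\qquad TSS(t)=\sum_i\big(X_i^{(t)}-\avg{0}\big)^2 .
\]
Both shrink by a constant factor every $n$ steps until they reach $O(\sigma^2n)$. The running average, however, performs a random walk, and $TSS$ grows again after $\Theta(n^2)$ steps.

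This loss may seem to be forced by the model. Every configuration is a legal input, so the agents cannot tell a population that has drifted from one that started elsewhere. We show that the loss can nevertheless be postponed for an exponentially long time, and we bound how long. Informally, our contributions are as follows.

\begin{enumerate}
\item We give memoryless rules that keep the initial average far beyond $n^2$ steps. For inputs of polynomial spread, and with the speed and accuracy of plain averaging up to constants, they keep it for $e^{\Omega(n/\log n)}$ steps. (Theorem~\ref{thm:construction})
\item We prove a limit for all memoryless rules. A rule whose mean squared error relaxes to $K^2$ per agent on a time scale of $T$ steps forgets the average within $O(T)\cdot\exp(O(TK^2/\sigma^2))$ steps. Our rules match this exponent if the spread of the inputs is $O(K)$. For large $K/\sigma$ they match it up to a spread that is doubly exponential in $K^2/\sigma^2$. (Theorem~\ref{thm:limit}, Corollary~\ref{cor:tight})
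\item We show that $n^2$ is the price of symmetry. Among rules that commute with shifts and reflections, and are as fast and as accurate as plain averaging, the window of~\cite{MMP} is optimal. (Theorem~\ref{thm:symmetric})
\item We show that one of our rules, which needs a sufficiently large ratio $K/\sigma$, also tolerates biased noise and a bounded range of values. (Corollary~\ref{cor:robust})
\end{enumerate}

\subsection{Motivation and Related Work}

A population without memory needs no initialization and follows any change of its inputs. Our question is how much durability it has to give up for this. We review the related work by area.

\paragraph{Averaging with noise.}
The random walk of the mean under linear updates with constant gain is classical~\cite{XBK}. The finite-time bounds for the population model are due to~\cite{MMP}. Their simulations show a much faster drift when the values are cut off at the ends of an interval, and they name this setting and biased noise as open directions.

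The usual cure for drift is a gain that tends to zero~\cite{KM,RW}. The work closest to ours is the recent one of G\k{a}sieniec, Kuszner, Spirakis and Stachowiak~\cite{GKSS}, who implement this cure in population protocols. They prove almost sure convergence to a common random value, at polynomial rates. Their agents carry unbounded counters that start at zero, so the protocol is outside the model of~\cite{MMP}, and it reacts ever more slowly as the counters grow. We are not aware of an earlier memoryless rule that beats the window $n^2$ at the same speed and accuracy, or of an earlier bound on this window for all memoryless rules.

\paragraph{Discrete attractors.}
The idea of stopping diffusion by replacing a line of equilibria with a chain of stable points is not ours. It is well known in models of neural integrators and working memory~\cite{KRKL,KED}, together with the rounding error that it causes. Exponentially long escape times are also familiar from mean-field diffusions~\cite{DG}. We turn this idea into pairwise rules with bounds for finite $n$ and worst-case inputs, and we identify ranges of parameters in which no rule does better. Our second rule also uses the sum-preserving quantized exchange of Carli, Fagnani, Frasca and Zampieri~\cite{CFFZ}.

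\paragraph{Loose stabilization and lower bounds.}
Loosely-stabilizing protocols recover from every configuration and then stay correct for a long but finite time. Trade-offs between these two times are known for leader election~\cite{Izumi,SEIM}, where the failures come from the scheduler. Our horizon is an analogue of their holding time, with failures that come from the channel. Relative entropy has been used before to bound convergence times under noisy communication~\cite{BFKN,CGNPST}. We use it to bound lifetimes.

\subsection{Formal Results}\label{sec:results}

Let $\phi_0=\bphi(0)=TSS(0)$. Throughout, $n\ge2$, $T\ge1$ and $K,\sigma>0$. The letters $c$ and $C$ denote positive absolute constants, which we have not optimized. A \emph{rule} is any fixed, possibly randomized, map from an agent's value and the received value to a new value (Definition~\ref{def:rule}).

\begin{definition}[Horizon]\label{def:horizon}
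Fix an accuracy $K$, a relaxation time $T$ and a spread $B\ge50K$. A rule has \emph{horizon} $H$ if, for every input with $\phi_0\le nB^2$ and every integer $0\le t\le H$,
\begin{equation}\label{eq:guarantee}
\E[TSS(t)]\le 4e^{-t/T}\phi_0+nK^2 .
\end{equation}
We write $H^*$ for the supremum of the horizons of all rules, and we put $L=\ln(B/K)$.
\end{definition}

This is the kind of guarantee that plain averaging gives. For $K=\sigma$ and $T=n$ its best horizon is $\Theta(n^2)$ (Fact~\ref{fact:baseline}). Note that~\eqref{eq:guarantee} also bounds the error during convergence. Our lower bounds use this, since it keeps the agents from drowning out the noise by moving to huge values for a while.

\begin{theorem}[Exponential Horizon]\label{thm:construction}
Let $T\ge Cn\max\{1,\sigma^2/K^2\}$. The following hold:
\begin{enumerate}
\item there is a deterministic rule with horizon $\exp\big(c\,T\min\{1,K^2/\sigma^2\}/L\big)$, and
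\item if $K^2\ge C\sigma^2\ln L$, there is a deterministic rule with horizon $\exp\big(c\,TK^2/\sigma^2\big)$.
\end{enumerate}
Both rules depend on $n$ and $T$ only through the ratio $n/T$.
\end{theorem}

\begin{theorem}[Limit for All Rules]\label{thm:limit}
If a rule has horizon $H$, then
\begin{enumerate}
\item $H\le CT\exp\big(C\,TK^2/\sigma^2\big)$, and
\item if $H\ge\lceil10T\rceil$, then $T\ge c\,n\max\{1,\sigma^2/K^2\}$.
\end{enumerate}
\end{theorem}

By part (ii), the condition on $T$ in Theorem~\ref{thm:construction} is necessary up to a constant for any horizon beyond a few relaxation times. Together the two theorems give the trade-off between speed, accuracy and lifetime.

\begin{corollary}[Optimal Horizon]\label{cor:tight}
Let $T\ge Cn\max\{1,\sigma^2/K^2\}$ and $K\ge e^{-n}\sigma$. If $B=O(K)$ or $K^2\ge C\sigma^2\ln\ln(B/K)$, then
\[
\ln H^*=\Theta\big(TK^2/\sigma^2\big).
\]
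\end{corollary}

Indeed, the first two assumptions give $\ln T=O(TK^2/\sigma^2)$, so Theorem~\ref{thm:limit} yields the upper bound. The lower bound is Theorem~\ref{thm:construction}(ii) whenever that part applies. Otherwise $L=O(1)$ and $K=O(\sigma)$, and part (i) yields it.

For example, take $T=Cn$ and $B=\sigma\cdot\mathrm{poly}(n)$. At accuracy $K=C\sigma\sqrt{\ln\ln n}$ we get $H^*=e^{\Theta(n\ln\ln n)}$. At accuracy $K=\sigma$ we get $e^{\Omega(n/\ln n)}\le H^*\le e^{O(n)}$, and we do not close this logarithmic gap.

\paragraph{Symmetric rules.}
Call a rule \emph{symmetric} if an agent with value $v$ that hears $y$ moves to $v+f(y-v,U)$, where $U$ is a private random seed and $f(-d,U)$ has the same law as $-f(d,U)$ for every $d$. This covers plain averaging, damping, clipping, dead zones and every other odd function of the observed difference.

\begin{theorem}[Symmetric Rules]\label{thm:symmetric}
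If a symmetric rule has horizon $H$, then
\[
H\le Cn^2\,e^{CK^2/\sigma^2}\min\big\{e^{CT/n},\,T^2\big\}.
\]
In particular, $H=O(n^2)$ if $T=O(n)$ and $K=O(\sigma)$.
\end{theorem}

\paragraph{Biased noise and cutoffs.}
The rule of Theorem~\ref{thm:construction}(ii) needs only a bound on the size of the noise.

\begin{corollary}[Bias and Cutoffs]\label{cor:robust}
Theorem~\ref{thm:construction}(ii) holds whenever, given the past and the chosen pair, the two noises of a step are independent and satisfy $\E[e^{N^2/(4\sigma^2)}]\le2$. They need not have mean zero. It also holds if, in addition, inputs and stored values must lie in $[0,B]$ and received values are cut off at $0$ and $B$.
\end{corollary}

\subsection{Technical Contributions}

For Theorem~\ref{thm:limit} we split the agents into two halves. We tilt the noise so that each half sees a legal execution in which the \emph{other} half started higher. Both halves then have to move up. The tilt costs $O(TK^2/\sigma^2)$ in relative entropy, so the same movement eventually occurs without help. Once it has occurred, the rule's own guarantee keeps the population at the wrong value.

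Our rules add a weak periodic force to damped averaging. The force pins the running average as long as the agents are concentrated within a small part of one period. The main difficulty is to prove this concentration with a failure probability as small as $e^{-\Omega(TK^2/\sigma^2)}$. At that scale the scheduler is not fair. It can leave a few outliers untouched for a very long time, while the noise keeps acting on everybody else. We therefore use a potential that changes with time. To control time $t$, we start with a potential that is almost flat on a wide interval, and we narrow this interval slowly as $t$ approaches. The noise in the bulk then contributes a geometric series, and the exchanges pay for the narrowing.

\section{Model}

We use the sequential model of~\cite{MMP}, except that we draw two distinct agents in every step, whereas they draw with replacement.

\begin{definition}[Rules]\label{def:rule}
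A \emph{rule} is a measurable map $F:\mathbb R^2\times[0,1]\to\mathbb R$. It may depend on $n,\sigma,K,T$ and $B$. In each step a pair $\{i,j\}$ is chosen uniformly at random, and its values $x_i,x_j$ are replaced by
\[
F(x_i,\,x_j+N_i,\,U_i)\qquad\text{and}\qquad F(x_j,\,x_i+N_j,\,U_j).
\]
Here $N_i,N_j\sim\mathcal N(0,\sigma^2)$, the seeds $U_i,U_j$ are uniform on $[0,1]$, and all random choices are independent.
\end{definition}

\paragraph{Notation.}
For $\bx\in\mathbb R^n$ let $\bphi(\bx)$ be the sum of the squared distances of its entries from their average. We use the \emph{normalized} norm $\|\bx\|^2=\frac1n\sum_ix_i^2$. We write $\one$ for the all-ones vector, $\one_A$ for the indicator vector of a set $A$, and $[v]=\lfloor v+1/2\rfloor$. As in~\cite{MMP},
\begin{equation}\label{eq:split}
TSS(t)=\bphi(t)+n\big(\avg{t}-\avg{0}\big)^2 .
\end{equation}

\begin{fact}[cf.~\cite{MMP}]\label{fact:baseline}
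Plain averaging satisfies
$\frac{\sigma^2t}{2n}\le\E[TSS(t)]\le e^{-t/n}\phi_0+\frac{\sigma^2n}{2}+\frac{\sigma^2t}{2n}$.
\end{fact}
\begin{proof}
Moving both agents to their midpoint lowers $\bphi$ by $(x_i-x_j)^2/2$, which has mean $\bphi/(n-1)$. The noise adds at most $\sigma^2/2$ in expectation. The running average has independent centered increments of variance $\sigma^2/(2n^2)$. Now use~\eqref{eq:split}.
\end{proof}

\section{Keeping the Initial Average}\label{sec:construction}

In this section we measure all values in units of $K/C_0$, where $C_0$ is a large absolute constant fixed at the end. In these units the noise has standard deviation $s=C_0\sigma/K$. Put
\[
\eps=n/T,\qquad P=10^4,\qquad h(u)=\sin(2\pi u/P).
\]

\subsection{The Two Rules}

\begin{definition}[Analog Rule]
Let $p=1/(300L)$. An agent with value $v$ that hears $y$ moves to
\[
v+\eps\big(y-v-p\,h(v)\big).
\]
\end{definition}

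The force acts throughout the $O(TL)$ steps of convergence and can shift the average by $O(pL)$ during that time. This is why we keep $p\le1/L$. When $K$ is much larger than $\sigma$, we can make most messages error-free, and then a far weaker force suffices. Let
\[
\enc(u)=\tfrac12\big(u+[u]\big),\qquad \dec(v)=2v-[v],\qquad G(d)=d-\sgn(d)\quad(d\in\mathbb Z).
\]
We have $|\enc(u)-[u]|\le1/4$, and so $\dec(\enc(u))=u$. We also have $|\dec(v)-v|\le1/2$ for every $v$.

\begin{definition}[Digital Rule]
Let $p=\exp(-1/(512s^2))$. An agent with value $v$ that hears $y$ computes $u=\dec(v)$ and moves to
\[
\enc\Big(u+\eps\big(G([y]-[u])-p\,h(u)\big)\Big).
\]
\end{definition}

We analyze both rules at once, as instances of the following process.

\begin{definition}[Pinned Process]\label{def:pinned}
Let $\theta\ge\mu>0$ and $\eta=1/(300\max\{1,\theta\})$. Assume $\eps\le\min\{\theta,1/4\}$ and $0<p\le\eta$. In each step of a \emph{pinned process} $\bu^{(t)}\in\mathbb R^n$, a uniform pair $\{i,j\}$ is chosen independently of the past, and
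\[
u_i\leftarrow u_i+\eps\,(G_{ij}+\zeta_i+Y_i),\qquad\text{where }\ \zeta_i=Z_i-p\,h(u_i).
\]
The same update is applied with $i$ and $j$ exchanged. We require the following.
\begin{enumerate}[label=(P\arabic*)]
\item The exchange $G_{ij}=-G_{ji}$ is determined by $(u_i,u_j)$, lies between $0$ and $u_j-u_i$, and differs from $u_j-u_i$ by at most $2$.
\item The start-up errors satisfy $|Y_i|\le1$, and at most $n$ of them are nonzero in the whole run.
\item Given the past and the pair, $Z_i$ and $Z_j$ are independent, and each satisfies
\[
|\E[\zeta_i]|\le\eta,\qquad \theta\,\E\big[\zeta_i^2e^{2\theta|\zeta_i|}\big]\le\eta,\qquad \E\big[e^{\pm\mu Z_i}\big]\le e^{\mu p/8}.
\]
\end{enumerate}
\end{definition}

We will often use that $\mu p\le\theta\eta\le1/300$ and $\theta T\ge n$. Let $a^{(t)}$ be the average of $\bu^{(t)}$. By (P1),
\begin{equation}\label{eq:increment}
a^{(t+1)}-a^{(t)}=(\zeta_i+\zeta_j+Y_i+Y_j)/T .
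\end{equation}

\begin{lemma}[Both Rules Are Pinned]\label{lem:instances}
There is an absolute constant $c_1>0$ such that the following hold.
\begin{enumerate}
\item Let $\theta=c_1/\max\{1,s^2\}$ and $\mu=\theta p$. If $\eps\le\theta$, the values of the analog rule form a pinned process.
\item Let $\theta=\mu=1/(512s^2)$. If $\theta\ge10$ and $\eps\le1/4$, the decoded values $u_i=\dec(x_i)$ of the digital rule form a pinned process. This needs only that the two noises of a step are conditionally independent and satisfy $\E[e^{N^2/(4s^2)}]\le2$.
\end{enumerate}
\end{lemma}

The proofs of Lemmas~\ref{lem:instances}, \ref{lem:contract} and~\ref{lem:concentration} are in Appendix~\ref{app:proofs}.

\subsection{Analysis of the Pinned Process}

First, the values contract as they do under damped averaging. Let
\[
\tau=\min\{t:\bphi(\bu^{(t)})\le100n\},\qquad \Lambda=1+\ln\max\{1,\bphi(\bu^{(0)})/n\}.
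\]

\begin{lemma}[Contraction]\label{lem:contract}
For all $t$ we have $\E[\bphi(\bu^{(t)})]\le e^{-t/T}\bphi(\bu^{(0)})+40n$. Moreover, $\E[\tau^2]=O(T^2\Lambda^2)$.
\end{lemma}

The next lemma is the main technical step. It says that the agents, once together, stay together in the $\ell_1$ sense.

\begin{lemma}[Concentration]\label{lem:concentration}
Call time $t$ \emph{concentrated} if $\sum_k|u_k^{(t)}-a^{(t)}|\le326n$. If $\bphi(\bu^{(0)})\le100n$, then each fixed time is concentrated with probability at least $1-e^{-\theta T}$.
\end{lemma}

\begin{lemma}[Pinning]\label{lem:pinning}
If $\bphi(\bu^{(0)})\le100n$, then for every $H\ge1$,
\[
\Pr\Big[\max_{t\le H}|a^{(t)}-a^{(0)}|>2P\Big]\le5He^{-\mu T}.
\]
\end{lemma}
\begin{proof}
Choose an interval $I=[b,b+P/3]$ on which $h\ge1/2$, with $a^{(0)}\le b\le a^{(0)}+P$. Suppose that time $t$ is concentrated and $a^{(t)}\in I$. Then
\[
\frac1n\sum_kh(u_k^{(t)})\ge\frac12-326\cdot\frac{2\pi}{P}\ge\frac14 .
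\]
So $h(u_i)+h(u_j)\in[-2,2]$ has mean at least $1/2$ over the next pair. Given the past, (P3) and Hoeffding's lemma (Fact~\ref{fact:martingale}) yield
\begin{equation}\label{eq:super}
\E\big[e^{\mu(\zeta_i+\zeta_j)}\big]\le\exp\big(\mu p/4-\mu p/2+2\mu^2p^2\big)\le1 .
\end{equation}

Let $\mathcal E$ be the event that all times $1\le t\le H$ are concentrated and that $|\zeta|<T$ for all messages up to time $H$. By (P3), Markov's inequality and $\theta T\ge1$, each message has $\Pr[|\zeta|\ge T]\le e^{-2\theta T}$. With Lemma~\ref{lem:concentration} we get $\Pr[\mathcal E^c]\le3He^{-\theta T}$. On $\mathcal E$, each step changes $a$ by at most $3$.

Suppose that $\mathcal E$ holds and that $a$ first exceeds $b+P/3$ at a time $t\le H$. Let $r-1$ be the last earlier time with $a\le b$. Then $a^{(r)}\le b+3$, and $a\in I$ at times $r,\dots,t-1$. By~\eqref{eq:increment} and (P2), the sum of $\zeta_i+\zeta_j$ over the steps $r+1,\dots,t$ is at least $T(P/3-3)-n\ge T$.

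For fixed $r$, consider $\exp(\mu\sum(\zeta_i+\zeta_j))$, with the sum starting at step $r+1$. Stop it at the first time that is not concentrated or has $a\notin I$. By~\eqref{eq:super} this is a supermartingale, so it reaches $e^{\mu T}$ with probability at most $e^{-\mu T}$. A union bound over $r$ gives $He^{-\mu T}$. Downward deviations are handled in the same way, using an interval on which $h\le-1/2$. Since $\mu\le\theta$, the claim follows.
\end{proof}

\begin{proposition}[Deviation from the Initial Average]\label{pro:deviation}
For all $t\le H:=e^{\mu T/5}$ we have
\[
\E\big[(a^{(t)}-a^{(0)})^2\big]=O\big((1+p\Lambda)^2\big),
\]
with an absolute constant.
\end{proposition}
\begin{proof}
By (P3) and $x^4\le x^2e^{2|x|}$ we have $\E[\zeta_i^4]\le\theta^{-4}$. So each increment of $a$, conditioned on the past, has $L^4$ norm at most $2/(\theta T)+2/T\le2$. If $\mu T<1$, then $t\le1$ and we are done. Assume $\mu T\ge1$.

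\emph{Before time $\tau$.} The last condition in (P3) gives $|\E[Z_i]|\le p/8$ by Jensen's inequality. It also gives
\[
1+\mu^2\E[Z_i^2]/2\le\E[\cosh(\mu Z_i)]\le1+\mu p/4 .
\]
Hence, given the past and the pair, $\zeta_i+\zeta_j$ has mean at most $4p$ in absolute value and variance at most $p/\mu$. By~\eqref{eq:increment}, the quantity $T(a^{(t\wedge\tau)}-a^{(0)})$ is thus a sum of three terms: one bounded by $n$, one bounded by $4p\tau$, and a martingale with second moment at most $(p/\mu)\E[\tau]$. By Lemma~\ref{lem:contract}, the $L^2$ norm of $a^{(t\wedge\tau)}-a^{(0)}$ is
\[
O\Big(1+p\Lambda+\sqrt{p\Lambda/(\mu T)}\Big)=O(1+p\Lambda).
\]

\emph{After time $\tau$.} We have $|a^{(t)}-a^{(t\wedge\tau)}|\le M:=\max_{r\le H}|a^{(\tau+r)}-a^{(\tau)}|$, and $\E[M^4]\le(2H)^4$. The process restarted at $\tau$ is again pinned. Lemma~\ref{lem:pinning} and the Cauchy--Schwarz inequality give
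\[
\E[M^2]\le4P^2+4H^2\sqrt{5He^{-\mu T}}=4P^2+4\sqrt5 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
We use the analog rule for (i) and the digital rule for (ii). If $C$ is large in terms of $C_0$, then Lemma~\ref{lem:instances} applies, and in case (ii) also $\theta\ge\ln L$. So $p\le1/L$ in both cases. The horizon $e^{\mu T/5}$ has the claimed size, and it remains to verify~\eqref{eq:guarantee} up to this time.

At all times $|u_k-x_k|\le1/2$. Therefore the averages of $\bu$ and $\bx$ differ by at most $1/2$, and
\[
\bphi(\bu^{(0)})\le2\phi_0+n/2,\qquad \bphi(t)\le2\bphi(\bu^{(t)})+n/2 .
\]
In our units $\phi_0\le nC_0^2e^{2L}$. Hence $\Lambda\le3+2L+2\ln C_0$, and $p\Lambda=O(\ln C_0)$. Now~\eqref{eq:split}, Lemma~\ref{lem:contract} and Proposition~\ref{pro:deviation} give
\[
\E[TSS(t)]\le4e^{-t/T}\phi_0+O(n\ln^2C_0),
\]
where the hidden constant does not depend on $C_0$. For every large enough $C_0$ the last term is at most $nC_0^2$, which is $nK^2$ in the original units.
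\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
The first claim follows from Lemma~\ref{lem:instances}(ii) and the proof above. For cutoffs, take $C_0\ge P$ and increase it by a factor of at most $2$, so that $B$ becomes a multiple of $P$ in our units. If the sender's value lies in $[0,B]$, cutting off the received value can only decrease $|N|$. So it suffices to check that the rule never leaves $[0,B]$.

Both $\dec$ and $\enc$ map $[0,B]$ into itself. If $G([y]-[u])\neq0$, the updated $u$ lies between $u$ and $[y]$. Otherwise it equals $u-\eps p\,h(u)$, an increasing function of $u$ that fixes $0$ and $B$.
\end{proof}

\section{Losing the Initial Average}\label{sec:lower}

In this section we measure values in units of $K$, so $K=1$ and the noise has standard deviation $s=\sigma/K$. Let $m=\lceil10T\rceil$. All upper bounds on $H$ that we claim are trivial if $H<m$, so we assume $H\ge m$. By~\eqref{eq:guarantee}, every input with average $a$ and $\phi_0\le50^2n$ satisfies
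\begin{equation}\label{eq:basic}
\E\|\bX^{(t)}-a\one\|^2\le10001\quad(t\le m),\qquad \E\|\bX^{(m)}-a\one\|^2\le2 .
\end{equation}
Fix a partition of the agents into sets $A_1,A_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Both have size at least $n/3$.

\subsection{Arbitrary Rules}

Let $\mathcal S_0=\{\bx:\|\bx\|\le4\}$ and $\mathcal S_1=\{\bx:\|\bx-25\cdot\one\|\le4\}$.

\begin{lemma}[Escape]\label{lem:escape}
From every $\bx\in\mathcal S_0$, the process is in $\mathcal S_1$ after $m$ steps with probability at least $\rho:=\exp(-1-10^5m/s^2)$.
\end{lemma}
\begin{proof}
Define two inputs $\bx+b_1\one_{A_2}$ and $\bx+b_2\one_{A_1}$, with $b_1,b_2$ chosen so that both have average $25$. The average of $\bx$ lies in $[-4,4]$, so $0\le b_k\le87$. Both inputs therefore have $\sqrt{\bphi/n}\le4+87/2\le50$.

Let $\bV_1^{(t)}$ and $\bV_2^{(t)}$ be runs of the rule from these inputs. They use the same sequence of pairs, but independent noise and seeds. Let $\bW^{(t)}$ agree with $\bV_1^{(t)}$ on $A_1$ and with $\bV_2^{(t)}$ on $A_2$. Then $\bW^{(0)}=\bx$. By~\eqref{eq:basic} we have $\E\|\bW^{(m)}-25\cdot\one\|^2\le4$, and hence
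\[
\Pr[\bW^{(m)}\in\mathcal S_1]\ge3/4 .
\]

We compare $\bW$ with a true run from $\bx$. Condition on both runs up to time $t$, and put $\boldsymbol\delta=\bV_1^{(t)}-\bV_2^{(t)}$. If the next pair lies within one half, then $\bW$ makes a true step. If it is a pair $\{i,j\}$ across the halves, then $\bW$ makes a true step except that the means of the two received values are shifted by $\pm\delta_j$ and $\mp\delta_i$. By data processing, the relative entropy of this step with respect to a true step is at most $(\delta_i^2+\delta_j^2)/(2s^2)$. Averaged over the pair, this is at most $\|\boldsymbol\delta\|^2/s^2$.

By~\eqref{eq:basic}, $\E\|\boldsymbol\delta\|^2\le5\cdot10^4$. Fact~\ref{fact:entropy}(i) now bounds the relative entropy of $\bW^{(m)}$ with respect to $\bX^{(m)}$ by $5\cdot10^4m/s^2$. Fact~\ref{fact:entropy}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(i)]
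We first show that an escape is unlikely to be undone. A configuration in $\mathcal S_1$ has average $a\ge21$ and $\bphi\le16n$. Started there, the process satisfies $\E\|\bX^{(t)}-a\one\|^2\le65$ for all $t\le H$. Every point of $\mathcal S_0$ is at distance at least $17$ from $a\one$. So at any fixed time $t\le H$ this process is in $\mathcal S_0$ with probability at most $65/289<1/4$.

Now start from the input $\mathbf 0$. Then $\Pr[\bX^{(t)}\notin\mathcal S_0]\le1/16$ for all $t\le H$. Let $k_0=\lfloor H/m\rfloor$, and let $\mathcal E$ be the event that $\bX^{(km)}\in\mathcal S_1$ for some $k\le k_0$. The Markov property at the first such $k$ gives
\[
\tfrac34\Pr[\mathcal E]\le\Pr[\bX^{(k_0m)}\notin\mathcal S_0]\le\tfrac1{16},
\]
so $\Pr[\mathcal E]\le1/12$.

On the other hand, fix $k<k_0$. With probability at least $1-\frac1{16}-\frac1{12}\ge\frac12$, the process is in $\mathcal S_0$ at time $km$ and was not in $\mathcal S_1$ at any earlier multiple of $m$. By Lemma~\ref{lem:escape}, the first such visit then occurs at time $(k+1)m$ with conditional probability at least $\rho$. Hence $\Pr[\mathcal E]\ge k_0\rho/2$. It follows that $k_0\le1/\rho$ and $H\le2m/\rho$.
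\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(ii)]
Consider the two inputs $\pm(10n/|A_2|)\one_{A_2}$, which have averages $\pm10$. By~\eqref{eq:basic}, a uniformly chosen agent of $A_1$ has mean squared error at most $6$ at time $m$. Its value therefore has the correct sign with probability at least $0.94$.

Compare it with a reference agent that starts at $0$ and, in each step with probability $2/n$, applies the rule to pure noise $N$. For one of the two inputs, the reference agent has the correct sign with probability at most $1/2$. For that input and some $i\in A_1$, the law of $X_i^{(m)}$ is at total variation distance at least $0.44$ from the law of the reference agent.

This distance is at most $2m/n$, because both agents keep the value $0$ with probability at least $1-2m/n$. So $m=\Omega(n)$. Next, one step of agent $i$ has relative entropy at most $2\|\bX^{(t)}\|^2/(ns^2)$ with respect to a reference step. By~\eqref{eq:basic}, Fact~\ref{fact:entropy}(i) and Pinsker's inequality, the distance is $O(\sqrt{m/(ns^2)})$. So $m=\Omega(ns^2)$. Finally, $m\le11T$.
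\end{proof}

\subsection{Symmetric Rules}

Let $J_d=f(d+N,U)$ be the jump of an agent whose partner is at offset $d$, and let $J_d'$ denote an independent copy. By symmetry, $J_{-d}$ has the same law as $-J_d$. Put
\[
\alpha=\sup_{|d|\le11}\E[\min\{|J_d|,1\}].
\]
We show that a fast rule has to move its agents, and that a rule that moves them has to respond to the noise.

\begin{lemma}\label{lem:activity}
We have $1/\alpha\le4\min\{e^{2m/n},m\}$.
\end{lemma}
\begin{proof}
Start from $9\cdot\one_{A_2}$. Call an agent \emph{marked} once its jumps have total length at least $1$, or once it has met a marked agent. An unmarked agent is within $1$ of its input, and so at distance at least $2$ from the initial average. By~\eqref{eq:basic}, the expected number of marked agents at time $m$ is at least $n/2$.

Let $\Gamma(t)$ be the number of marked agents plus the total length of the jumps of the unmarked ones. Two unmarked agents are at distance at most $11$, so their meeting raises $\Gamma$ by at most $2\alpha$ in expectation. A meeting that involves a marked agent has probability at most $2\Gamma(t)/n$ and raises $\Gamma$ by at most $1$. Thus
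\[
\E[\Gamma(t+1)]\le(1+2/n)\,\E[\Gamma(t)]+2\alpha ,
\]
which gives $n/2\le\E[\Gamma(m)]\le n\alpha e^{2m/n}$.

For the second bound, stop $\Gamma$ when the first agent is marked. The stopped process has expectation at most $2\alpha m$ at time $m$, and it is at least $1$ with probability at least $1/2$. So $2\alpha m\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:variance}
For $|d|\le3$ we have $\E[(J_d-J_d')^2]\ge\frac14\alpha^2e^{-392/s^2}$.
\end{lemma}
\begin{proof}
Let $|d_1|,|d_2|\le11$. The density of $\mathcal N(d_1,s^2)\otimes\mathcal N(d_2,s^2)$ with respect to $\mathcal N(d,s^2)^{\otimes2}$ has second moment
\[
\exp\Big(\frac{(d_1-d)^2+(d_2-d)^2}{s^2}\Big)\le e^{392/s^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\E[\min\{|J_{d_1}-J'_{d_2}|,1\}]\le e^{196/s^2}\sqrt{\E[(J_d-J'_d)^2]} .
\]
Apply this with $d_2=d_1$ and with $d_2=-d_1$. Since $|J_{d_1}|\le\max\{|J_{d_1}-J'_{d_1}|,|J_{d_1}+J'_{d_1}|\}$, it follows that $\alpha$ is at most twice the right-hand side.
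\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
Start from $\mathbf 0$ and let $S(t)=\sum_kX_k^{(t)}$. For $t\le H$ we have $\E[S(t)^2]\le n\,\E[TSS(t)]\le n^2$. Given the past and a pair at offset $d$, the increment of $S$ has the law of $J_d-J'_d$, which is symmetric. So $S$ is a square-integrable martingale up to time $H$.

In each step $\E[d^2]=2\E[\bphi]/(n-1)\le4$, so $|d|\le3$ with probability at least $1/2$. Summing the second moments of the increments and using Lemma~\ref{lem:variance}, we get
\[
n^2\ge\lfloor H\rfloor\cdot\tfrac18\alpha^2e^{-392/s^2}.
\]
Lemma~\ref{lem:activity} and $m\le11T$ yield the claim.
\end{proof}

\section{Conclusion and Open Problems}

At the speed and accuracy of plain averaging, the window $n^2$ of~\cite{MMP} is optimal for symmetric rules. Rules that single out a lattice of preferred values can last exponentially long, and in the range of Corollary~\ref{cor:tight} the optimal exponent is $\Theta(TK^2/\sigma^2)$. We leave two questions open. (i) For $K=\Theta(\sigma)$ and widely spread inputs, is any of the loss $1/L$ in Theorem~\ref{thm:construction}(i) necessary? (ii) Does a polynomial bound as in Theorem~\ref{thm:symmetric} hold for rules that commute with shifts but not with reflections?

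\appendix

\section{Auxiliary Claims}

We use the standard properties of relative entropy: convexity, data processing, the chain rule, Pinsker's inequality, and $\KL(\mathcal N(\delta,s^2)\,\|\,\mathcal N(0,s^2))=\delta^2/(2s^2)$.

\begin{fact}\label{fact:entropy}
The following hold.
\begin{enumerate}
\item Let $(W_t)$ be adapted to $(\mathcal F_t)$ with $W_0=x$, and let $\mathcal P$ be a Markov kernel. Then
\[
\KL\big(\mathrm{law}(W_m)\,\|\,\mathcal P^m(x,\cdot)\big)\le\sum_{t<m}\E\Big[\KL\big(\mathrm{law}(W_{t+1}\mid\mathcal F_t)\,\|\,\mathcal P(W_t,\cdot)\big)\Big].
\]
\item For probability measures $\nu,\nu'$ and an event $E$ with $\nu'(E)>0$,
\[
\nu(E)\ge\exp\Big(-\frac{\KL(\nu'\|\nu)+\ln2}{\nu'(E)}\Big).
\]
\end{enumerate}
\end{fact}
\begin{proof}
For (i), the left-hand side is at most the relative entropy of the whole paths. By the chain rule, the latter equals the right-hand side with $\mathcal F_t$ replaced by $(W_0,\dots,W_t)$. By convexity, conditioning on more can only increase each term. For (ii), data processing gives $\KL(\nu'\|\nu)\ge\nu'(E)\ln(1/\nu(E))-\ln2$.
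\end{proof}

\begin{fact}[Hoeffding's lemma, Ville's inequality]\label{fact:martingale}
If $X\in[a,b]$, then $\E[e^{\lambda X}]\le\exp(\lambda\E[X]+\lambda^2(b-a)^2/8)$ for all real $\lambda$. A nonnegative supermartingale that starts at $1$ reaches $x>0$ with probability at most $1/x$.
\end{fact}

\section{Missing Proofs: Keeping the Initial Average (Section~\ref{sec:construction})}\label{app:proofs}

\subsection{Both Rules Are Pinned}

\begin{proof}[Proof of Lemma~\ref{lem:instances}]
Consider (i). Take $G_{ij}=u_j-u_i$, $Z_i=N_i$ and $Y_i=0$. Let $c_1\le1/4$, so that $\eta=1/300$ and $|\E[\zeta_i]|\le p\le\eta$. Write $\bar s=\max\{1,s\}$ and $N_i=s\xi$ with $\xi$ standard normal. Then $|\zeta_i|\le\bar s(|\xi|+1)$ and $\theta\bar s\le1$. Hence
\[
\theta\,\E\big[\zeta_i^2e^{2\theta|\zeta_i|}\big]\le c_1\E\big[(|\xi|+1)^2e^{2|\xi|+2}\big]\le\eta
\]
if $c_1$ is small enough. Finally, $\E[e^{\pm\mu Z_i}]=e^{\mu^2s^2/2}\le e^{c_1\mu p/2}\le e^{\mu p/8}$.

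Consider (ii). Take
\begin{align*}
G_{ij}&=G([u_j]-[u_i]),\\
Z_i&=G([\enc(u_j)+N_i]-[u_i])-G_{ij},\\
Y_i&=G([x_j+N_i]-[u_i])-G([\enc(u_j)+N_i]-[u_i]).
\end{align*}
Since $\dec\circ\enc$ is the identity, the decoded values follow the update of Definition~\ref{def:pinned}. The integer $[u_j]-[u_i]$ differs from $u_j-u_i$ by less than $1$, and $G$ is odd. This gives (P1).

The map $G$ is $1$-Lipschitz on $\mathbb Z$ and $|x_j-\enc(u_j)|\le3/4$, so $|Y_i|\le1$. After the first interaction of agent $j$ we always have $x_j=\enc(u_j)$. So each agent causes at most one nonzero start-up error, which gives (P2).

For (P3), recall that $|\enc(u_j)-[u_j]|\le1/4$. Thus $Z_i\ne0$ implies $|N_i|\ge1/4$, and in that case $1\le|Z_i|\le|N_i|+3/4\le16N_i^2$. So $4\theta(|Z_i|+1)\le N_i^2/(4s^2)$ whenever $Z_i\neq0$, and
\[
\E\big[e^{4\theta|Z_i|};\,Z_i\ne0\big]\le e^{-4\theta}\,\E\big[e^{N_i^2/(4s^2)}\big]\le2p^4 .
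\]
Here we used $p=e^{-\theta}$. For Gaussian noise the last expectation equals $\sqrt2$. Since $\theta\ge10$, we have $2p\le1/(300\theta)=\eta$. The three conditions follow:
\begin{align*}
|\E[\zeta_i]|&\le p+2p^4\le\eta,\\
\theta\,\E\big[\zeta_i^2e^{2\theta|\zeta_i|}\big]&\le\theta e^{2\theta p}(p^2+2p^4)\le2\theta p^2\le\eta,\\
\E\big[e^{\pm\theta Z_i}\big]&\le1+2p^4\le e^{\theta p/8}.
\end{align*}
In the second line we used $\zeta_i^2\le4Z_i^2\le e^{2\theta|Z_i|}$ for $Z_i\neq0$.
\end{proof}

\subsection{Contraction}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Fix the current state $\bu$, and let $z_k=u_k-a$ and $\bphi=\bphi(\bu)$. Write the update as $u_i'=u_i+\eps(u_j-u_i)+\eps R_i$. By (P1) and (P2), $|R_i-\zeta_i|\le3$. Given the pair, (P3) and $\eps\le\min\{\theta,1/4\}$ yield
\[
|\E[R_i]|\le4,\qquad \eps\,\E[R_i^2]\le2\theta\,\E[\zeta_i^2]+18\eps\le7 .
\]
Since $\bphi(\bu')\le\sum_k(u_k'-a)^2$, we obtain, still given the pair,
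\[
\E[\bphi(\bu')]\le\bphi-2\eps(1-\eps)(z_i-z_j)^2+8\eps(|z_i|+|z_j|)+14\eps .
\]
Over a uniform pair, $(z_i-z_j)^2$ has mean at least $2\bphi/n$, and $8(|z_i|+|z_j|)$ has mean at most $16\sqrt{\bphi/n}\le\bphi/n+64$. Therefore
\[
\E[\bphi(\bu')]\le(1-2/T)\,\bphi+78n/T .
\]
Iterating gives the first claim. If $\bphi>100n$, the right-hand side is at most $(1-1/T)\bphi$. Hence
\[
\Pr[\tau>t]\le\frac{e^{-t/T}\bphi(\bu^{(0)})}{100n}\le e^{\Lambda-t/T},
\]
which gives the second claim.
\end{proof}

\subsection{Concentration}

For $0<w\le1$ let $\psi_w$ be the even, convex, $1$-Lipschitz function with $\psi_w(0)=0$ and
\[
\psi_w'(z)=\sgn(z)\min\big\{1,\;w(e^{|z|/10}-1)\big\}.
\]
For small $w$ it is almost flat on a wide interval. Our potential is
\[
\Psi_w(\bu)=\min_{\nu\in\mathbb R}\sum_k\psi_w(u_k-\nu).
\]
Put
\[
\lambda=\theta/\eps\ge1,\qquad\beta=\theta\eta\le1/300,\qquad\gamma=\eta/T,
\]
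and note that $\lambda n=\theta T$ and $\lambda n\gamma=\beta$.

\begin{lemma}[One Step Bound]\label{lem:onestep}
Let $\bu'$ be the state one step after $\bu$, and let $w_-=e^{-\gamma}w$. Given the past,
\[
\E\Big[\exp\Big(\lambda\Psi_w(\bu')-\lambda\Psi_{w_-}(\bu)-\theta(|Y_i|+|Y_j|)\Big)\Big]\le e^{72\beta w}.
\]
\end{lemma}
\begin{proof}
Write $\psi=\psi_w$ and
\[
g(z)=|\psi'(z)|+w=\min\{1+w,\,we^{|z|/10}\}\le2 .
\]
The function $g$ is nondecreasing in $|z|$. It satisfies $g(z+y)\le e^{|y|/10}g(z)$, and $0\le\psi''\le g/10$ almost everywhere. Hence
\begin{equation}\label{eq:slope}
|\psi'(z+y)-\psi'(z)|\le(e^{|y|/10}-1)\,g(z).
\end{equation}
Let $\nu$ attain the minimum in $\Psi_{w_-}(\bu)$. Put $z_k=u_k-\nu$, $g_k=g(z_k)$ and $\bar g=\frac1n\sum_kg_k$. We bound $\Psi_w(\bu')$ by $\sum_k\psi(u_k'-\nu)$. We then pass from $\Psi_{w_-}(\bu)$ to this sum in four stages: the change from $w_-$ to $w$, the exchange, the terms $\zeta$, and the terms $Y$. The last stage adds at most $\eps(|Y_i|+|Y_j|)$, which is cancelled by the correction in the statement.

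\emph{Narrowing.} Let $A(y)=w_-(e^{y/10}-1)$. For $y\ge0$, the difference $\psi'(y)-\psi'_{w_-}(y)$ is at most $(e^\gamma-1)A(y)$, and it vanishes once $A(y)\ge1$. Since $A\le10A'$, integration gives
\[
\psi(z)-\psi_{w_-}(z)\le10(e^\gamma-1)\,|\psi'_{w_-}(z)|\le20\gamma\,g(z).
\]
So this stage adds at most $20\lambda\gamma n\bar g=20\beta\bar g$ to the exponent.

\emph{Exchange.} Name the chosen agents so that $z_i\le z_j$, and let
\[
D=\max\big\{0,\ \psi'(z_j-3/2)-\psi'(z_i+3/2)\big\}\in[0,2].
\]
The exchange moves both agents towards each other by $\eps G_{ij}\le(z_j-z_i)/4$. It lowers the sum by
\[
\int_0^{\eps G_{ij}}\big(\psi'(z_j-r)-\psi'(z_i+r)\big)\,dr\ \ge\ \eps D .
\]
Indeed, the integrand is nonnegative, and $D=0$ unless $z_j-z_i\ge3$. In that case $G_{ij}\ge1$ by (P1), and the integrand is at least $D$ on $[0,\eps]$. So this stage lowers the exponent by at least $\theta D\ge144\beta D$.

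We bound the mean of $D$ over the pair. By the choice of $\nu$, we have $\sum_k\psi'_{w_-}(z_k)=0$. Also $|\psi'-\psi'_{w_-}|\le(1-e^{-\gamma})|\psi'|\le\gamma g$. So the average of the numbers $\psi'(z_k)$ is at most $\gamma\bar g$ in absolute value, and
\[
\E\big|\psi'(z_i)-\psi'(z_j)\big|\ge\frac1{n^2}\sum_{k,l}\big|\psi'(z_k)-\psi'(z_l)\big|\ge\frac1n\sum_k|\psi'(z_k)|-\gamma\bar g=(1-\gamma)\bar g-w .
\]
By~\eqref{eq:slope} and $e^{0.15}-1\le1/6$, we have $D\ge|\psi'(z_i)-\psi'(z_j)|-(g_i+g_j)/6$. Therefore
\begin{equation}\label{eq:dissipation}
\E[D]\ge(2/3-\gamma)\bar g-w\ge\bar g/2-w .
\end{equation}

\emph{Noise and force.} For real $z$ and $\xi$ let $\Delta=\psi(z+\xi)-\psi(z)$. Then
\[
|\Delta|\le|\xi|,\qquad\Delta^2\le g(z)\,\xi^2e^{|\xi|},\qquad\Delta\le\psi'(z)\xi+\tfrac12g(z)\,\xi^2e^{|\xi|}.
\]
Using $e^x\le1+x+\frac12x^2e^{|x|}$ and $\lambda\ge1$, we get
\[
e^{\lambda\Delta}\le1+\psi'(z)\,\lambda\xi+g(z)\,(\lambda\xi)^2e^{2\lambda|\xi|}.
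\]
Take $\xi=\eps\zeta_i$, so that $\lambda\xi=\theta\zeta_i$. By (P3), $\E[e^{\lambda\Delta}]\le1+2\beta g(z)$. After the exchange both agents lie between $z_i$ and $z_j$, where $g\le g_i+g_j$. By conditional independence, this stage contributes a factor of at most $\exp(4\beta(g_i+g_j))$ in expectation, given the pair.

\emph{Combining the stages.} The expectation in the statement is at most
\[
e^{20\beta\bar g}\,\E\big[\exp\big(4\beta(g_i+g_j)-144\beta D\big)\big].
\]
Both $x=4\beta(g_i+g_j)$ and $y=144\beta D$ lie in $[0,1]$, where $e^{x-y}\le1+2x-y/2$. By~\eqref{eq:dissipation}, the expression is at most
\[
e^{20\beta\bar g}\big(1+16\beta\bar g-36\beta\bar g+72\beta w\big)\le e^{72\beta w}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
Fix $t$, and let $w_r=e^{-\gamma(t-r)}$ for $0\le r\le t$. Since $\psi_w(z)\le|z|$ and $\bphi(\bu^{(0)})\le100n$, we have $\Psi_{w_0}(\bu^{(0)})\le10n$. Moreover,
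\[
72\beta\sum_{r\le t}w_r\le144\beta/\gamma=144\lambda n .
\]
By (P2), the corrections $\theta|Y|$ sum to at most $\theta n\le\lambda n$. Applying Lemma~\ref{lem:onestep} with $w=w_r$ in step $r$, for $r=1,\dots,t$, gives
\[
\E\big[\exp(\lambda\Psi_1(\bu^{(t)}))\big]\le e^{155\lambda n}.
\]
So $\Psi_1(\bu^{(t)})\le156n$ with probability at least $1-e^{-\lambda n}=1-e^{-\theta T}$.

Now $\psi_1(z)\ge|z|-10\ln2\ge|z|-7$. On this event some $\nu$ therefore satisfies $\sum_k|u^{(t)}_k-\nu|\le163n$. Then $|a^{(t)}-\nu|\le163$, and hence $\sum_k|u_k^{(t)}-a^{(t)}|\le326n$.
\end{proof}

\end{document}
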